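\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\vc}[1]{{\boldsymbol{#1}}}
\newcommand{\va}{\vc{\alpha}}
\newcommand{\vb}{\vc{\beta}}
\newcommand{\vaopt}{\vc{\alpha}^{\mathrm{opt}}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hold}{\mathcal{H}_h}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Convergence of the Sampled-Data Filtered-$x$ Algorithm]
{Convergence of the Sampled-Data Filtered-$x$ Algorithm without Slow
Variation or Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sampled-data filtered-$x$ algorithm takes one gradient step per period
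on the continuous-time cost accumulated so far. Its convergence to the
Wiener solution is known for noise of finite energy, under a slow-variation
condition, when the error is observed at all times. In this article, we
relax all three restrictions, keeping the secondary path known. The step
sizes are nonincreasing, stay uniformly below the stability limit, and have
reciprocals with bounded increments. We show that the algorithm converges
whenever the finite-horizon Wiener solutions approach their limit at the
rate $o(1/\sqrt{\log n})$, and that $o$ cannot in general be replaced by
$O$. For bounded noise, one randomly timed error sample per period gives the
same limit almost surely, provided that the least eigenvalue of the
correlation matrix diverges. Under a nonvanishing condition on the primary
path, no scheme with boundedly many samples per period can guarantee this
limit without both the randomization and the divergence.
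\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
Digital controllers are widely used for \emph{active noise control}
(ANC)~\cite{EllNel93}. A microphone picks up the noise near its source, an
adaptive filter processes the samples, and a loudspeaker emits a sound which
should cancel the noise further downstream. The filter is usually tuned by
the \emph{filtered-$x$ algorithm}~\cite{Mor80}, which compensates for the
secondary path from the loudspeaker to the error microphone. This path
operates in continuous time, and a listener hears the error between the
sampling instants as well as at them.

In~\cite{NHY13}, Nagahara, Hamaguchi and Yamamoto used
\emph{lifting}~\cite{CheFra} to include this intersample error in the
design. Their algorithm is driven by the correlation matrix $\Phi[n]$ of the
filtered noise over the first $n$ periods. Their main theorem gives
convergence to the continuous-time Wiener solution if the noise has finite
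energy, $\Phi[n]$ is bounded and slowly varying, and the step size is below
the stability limit. However, noise which does not die out makes $\Phi[n]$
unbounded. Moreover, the theorem needs exact integrals of the error, and
does not cover the fast-sampling implementation proposed in the same paper.

For lasting signals, gradient algorithms are commonly analyzed under
\emph{persistent excitation}, which makes the least eigenvalue $\lambda_n$
of $\Phi[n]$ grow linearly. In~\cite{SAJ89}, this condition is combined with
passivity and a small step size to obtain local convergence of filtered
algorithms. Gradient laws with an accumulated correlation matrix go back
to~\cite{Kre77}, and a randomized version is analyzed in~\cite{KPM13}, again
with linear growth of $\lambda_n$. The stochastic gradient algorithm, which
stores no matrix, tolerates slightly weaker excitation. It is consistent for
condition numbers of order $(\log\tr\Phi[n])^\gamma$ with
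$\gamma<1$~\cite{YaoZha25}, but may fail for $\gamma>1$~\cite{CheGuo86}. In
contrast, exact least squares with deterministic regressors needs only
$\lambda_n\to\infty$~\cite{AndTay76,LRW79}.

This article shows that the recursion analyzed in~\cite{NHY13} needs no
hypothesis on the condition number. With a known secondary path and the step
sizes of Assumption~\ref{ass:main}, we prove the following.
\begin{enumerate}
\item The recursion converges if the finite-horizon Wiener solutions
converge at the rate $o(1/\sqrt{\log n})$. No rate is needed under
persistent excitation, or for finite energy with a constant step size
(Theorem~\ref{thm:main}). There is a bounded noise with rate
$O(1/\sqrt{\log n})$ for which convergence to the Wiener solution fails
(Theorem~\ref{thm:sharp}).
\item For bounded noise, one randomly timed error sample per period
reproduces the recursion with mean square error
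$O(1/\lambda_{\lfloor n/2\rfloor})$. The difference vanishes almost surely
if $\lambda_n\to\infty$, however slowly (Theorem~\ref{thm:random}).
\item Suppose that the primary path has no zero at the origin or at the
negatives of the poles of the secondary path. Then every scheme with
boundedly many samples per period has worst-case mean square error at least
of order $1/\lambda_n$. Such a scheme cannot guarantee convergence to the
Wiener solution if it is deterministic or if $\lambda_n$ is bounded
(Theorem~\ref{thm:limit}).
\end{enumerate}
These results concern one gradient step per period. If the normal equations
are solved exactly in every period, the rate in (1) is of course
unnecessary.

Our analysis replaces slow variation by the \emph{monotonicity} of
$\Phi[n]$, which holds for every noise. By duality, the sensitivity of the
recursion is the length of a gradient trajectory run backward in time. We
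bound this length by a time-weighted energy estimate of the kind used for
gradient flows~\cite{Bre73}. For a fixed quadratic in dimension $N$ with
condition number $\kappa$, the worst-case length is known to be of order
$\min\{\sqrt N,\sqrt{\log\kappa}\}$~\cite{GBR21}. Here the quadratic varies,
and the logarithm is unavoidable already for $N=3$. The sampling rule is
stratified Monte Carlo quadrature~\cite{Hab66}, and the lower bounds on
sampling adapt Bakhvalov's method of hidden bumps (see~\cite{Nov88}).

Section~\ref{sec:problem} describes the system and the algorithm.
Section~\ref{sec:conv} proves the convergence theorem, and
Section~\ref{sec:approx} treats sampled error signals.
Section~\ref{sec:example} constructs the example at the critical rate, and
Section~\ref{sec:conc} gives concluding remarks. The lemmas are proved in
the appendices.

\subsection*{Notation}
\begin{description}
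\item[$|\vc v|$, $\|M\|$] the Euclidean norm and the induced matrix norm.
\item[$\|x\|_\infty$] the supremum norm of a signal $x$.
\item[$M\le M'$] $M'-M$ is positive semidefinite.
\item[$\hold$] the zero-order hold with period $h$.
\item[period $k$] the interval $[kh,(k+1)h)$.
\item[$\E$] expectation.
\end{description}

\section{Problem Formulation}
\label{sec:problem}
We use the model of~\cite{NHY13}. Let $x$ be the noise, $P(s)$ the primary
path and $F(s)$ the secondary path. An FIR filter with coefficient vector
$\va[n]\in\Real^N$ receives the samples $x_\dd[n]:=x(nh)$, and the error $e$
is given by
\[
 y_\dd[n]=\sum_{k=0}^{N-1}\alpha_k[n]x_\dd[n-k],\quad
 w=F\hold y_\dd,\quad d=Px,\quad e=d-w.
\]
Put $u:=F\hold x_\dd$ and
$\vc u(t):=[u(t),u(t-h),\ldots,u(t-(N-1)h)]^\top$. A constant coefficient
vector $\va$ would incur the cost
$J_n(\va):=\int_0^{nh}(d-\va^\top\vc u)^2\dd t$ over the first $n$ periods.
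The gradient of $J_n$ is $2(\Phi[n]\va-\vb[n])$, where
\[
 \Phi[n]:=\int_0^{nh}\vc u(t)\vc u(t)^\top\dd t,\qquad
 \vb[n]:=\int_0^{nh}d(t)\vc u(t)\dd t.
\]
By the \emph{sampled-data filtered-$x$ algorithm} we mean the recursion
\begin{equation}
 \va[n+1]=\va[n]+\mu_n\bigl(\vb[n]-\Phi[n]\va[n]\bigr),\quad n\ge0.
 \label{eq:alg}
\end{equation}
It is causal and does not use $P$. Indeed, $w$ can be computed from $y_\dd$,
so that $d=e+w$ is available while the filter adapts, as in the modified
filtered-$x$ structure~\cite{Bja92}.

In~\cite{NHY13} the step size is constant and the update direction is
written as $\int_0^{nh}e\,\vc u\,\dd t$. The convergence proof there treats
\eqref{eq:alg}, that is, it evaluates the past error with the current
coefficients. This reading is necessary. For example, let $h=N=1$, $F=P=1$,
$\alpha[0]=0$, and let $x$ be the indicator function of $[0,1)$. With the
recorded error, the integral equals $1$ for all $n\ge1$, and
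$\alpha[n]=(n-1)\mu$ diverges for every $\mu>0$.

\begin{problem}
Find conditions under which \eqref{eq:alg} converges to the limit of the
minimizers of $J_n$, and decide whether finitely many samples of $e$ per
period are enough to reach this limit.
\end{problem}

Our standing hypotheses are as follows.
\begin{assumption}
\label{ass:main}
\mbox{}
\begin{enumerate}
\item The noise $x$ is piecewise continuous, right-continuous, and zero for
$t<0$. The signal $u$ is not identically zero.
\item Both paths are rational, proper, stable and initially at rest. A
minimal realization $F(s)=C(sI-A)^{-1}B+D$ is known.
\item The step sizes are positive, and for some $\eta\in(0,1]$ and
$\Gamma\ge0$,
\begin{equation}
 \mu_n\|\Phi[n]\|\le2-\eta,\qquad
 0\le\mu_{n+1}^{-1}-\mu_n^{-1}\le\Gamma,\qquad n\ge0.
 \label{eq:step}
\end{equation}
\end{enumerate}
\end{assumption}
The constant steps $\mu<2/\sup_n\|\Phi[n]\|$ of~\cite{NHY13} satisfy
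\eqref{eq:step}. So does $\mu_n=\mu/(n+1)$ with small $\mu$ whenever
$\|\Phi[n]\|=O(n)$. For every bounded noise we may take
\[
 \mu_n=\frac{\mu}{1+\tr\Phi[n]},\qquad 0<\mu<2,
\]
which requires no prior knowledge of the noise level.

\section{Convergence of the Filtered-$x$ Algorithm}
\label{sec:conv}
We first extend the Wiener solution to noise of infinite energy. We then
estimate the response of \eqref{eq:alg} to perturbations and deduce the
convergence theorem.

\subsection{Wiener Solution}
The correlation matrices are nondecreasing:
\[
 R[n]:=\Phi[n+1]-\Phi[n]\ge0.
\]
They also become nonsingular. Let $k$ be the first period on which
$u\not\equiv0$, and let $v_i$ be the first nonzero entry of
$\vc v=[v_0,\ldots,v_{N-1}]^\top\ne\vc0$. On period $k+i$ we have
$\vc v^\top\vc u(t)=v_iu(t-ih)\not\equiv0$. Hence $\Phi[n]>0$ for
$n\ge n_0:=k+N$. For these $n$, define
\[
 \vc a[n]:=\Phi[n]^{-1}\vb[n],\qquad
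 \lambda_n:=\lambda_{\min}(\Phi[n]),\qquad
 \tau_n:=\max_{n_0\le l\le n}\frac1{\mu_l\lambda_l}.
\]
The vector $\vc a[n]$ minimizes $J_n$. If
$\vaopt:=\lim_{n\to\infty}\vc a[n]$ exists, we call it the \emph{Wiener
solution}. For $u,d\in L^2$ it exists and coincides with that
of~\cite{NHY13}. The number $\tau_n$ is the largest time constant of the
recursion up to time $n$. By \eqref{eq:step},
\begin{equation}
 \mu_n\ge(\mu_0^{-1}+\Gamma n)^{-1},\quad\text{and hence}\quad
 \sum_n\mu_n=\infty,\quad \tau_n=O(n).
 \label{eq:mu}
\end{equation}

\subsection{Perturbation Bounds}
Consider the forced system
\begin{equation}
 \vc c[k+1]=(I-\mu_k\Phi[k])\vc c[k]+\mu_k\vc q[k].
 \label{eq:forced}
\end{equation}
The next lemma takes the place of the slow-variation argument. Its constants
depend neither on $N$ nor on how fast $\Phi[k]$ changes.

\begin{lemma}
\label{lem:gain}
For $n_0\le m<n$, put
\[
 s:=\sum_{k=m}^{n-1}\mu_k,\qquad
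 r(m,n):=\exp\Bigl(-\frac\eta2\sum_{k=m}^{n-1}\mu_k\lambda_k\Bigr).
\]
Every solution of \eqref{eq:forced} satisfies
\begin{align}
 |\vc c[n]|&\le r(m,n)|\vc c[m]|
  +\frac1\eta\sqrt{1+\log\frac{s}{\mu_{n-1}}}\,
   \max_{m\le k<n}\bigl|\Phi[k]^{-1}\vc q[k]\bigr|,
 \label{eq:gain1}\\
 |\vc c[n]|&\le r(m,n)|\vc c[m]|
  +\Bigl(\frac3\eta\Bigr)^{3/4}s^{1/4}
   \max_{m\le k<n}\bigl|\Phi[k]^{-3/4}\vc q[k]\bigr|.
 \label{eq:gain2}
\end{align}
\end{lemma}
\noindent{\bf Proof:} See Appendix~\ref{app:gain}. \hfill$\square$

\medskip
We apply the lemma on blocks of time. Given $m_0\ge n_0$, let $m_{j+1}$ be
the least integer $n>m_j$ with $\sum_{k=m_j}^{n-1}\mu_k\lambda_k\ge1$. It
exists by \eqref{eq:mu}. Since $\mu_k\lambda_k<2$ and $\lambda_k$ is
nondecreasing,
\begin{equation}
 r(m_j,m_{j+1})\le\e^{-\eta/2},\qquad
 \sum_{k=m_j}^{m_{j+1}-1}\mu_k\le\frac3{\lambda_{m_j}}.
 \label{eq:block}
\end{equation}

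\subsection{Convergence Theorem}
We can now state the main result.

\begin{theorem}[Convergence to the Wiener solution]
\label{thm:main}
Under Assumption~\ref{ass:main}, suppose that $\vaopt$ exists and
\begin{equation}
 |\vc a[n]-\vaopt|\sqrt{\log(2+\tau_n)}\to0.
 \label{eq:rate}
\end{equation}
Then $\va[n]\to\vaopt$ for every $\va[0]\in\Real^N$. In particular, this is
so in each of the following cases:
\begin{enumerate}
\item $u,d\in L^2$ and the step size is constant;
\item $\vaopt$ exists and $\liminf_n\lambda_n/n>0$;
\item $\vaopt$ exists and $|\vc a[n]-\vaopt|=o(1/\sqrt{\log n})$.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof:}
The vector $\vc c[k]:=\va[k]-\vaopt$ solves \eqref{eq:forced} with
$\Phi[k]^{-1}\vc q[k]=\vc a[k]-\vaopt$. Take the blocks with $m_0=n_0$, and
let $m_j<n\le m_{j+1}$. By \eqref{eq:step},
$\mu_k/\mu_{k+1}\le1+\Gamma\mu_k$. Hence \eqref{eq:block} gives
$\mu_{m_j}/\mu_{n-1}\le C_1:=\exp(3\Gamma/\lambda_{n_0})$, and
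\[
 \frac1{\mu_{n-1}}\sum_{l=m_j}^{n-1}\mu_l
 \le\frac{3C_1}{\mu_{m_j}\lambda_{m_j}}\le3C_1\tau_k
 \quad\text{for all }k\ge m_j.
\]
It follows from \eqref{eq:gain1} that
$|\vc c[n]|\le r(m_j,n)|\vc c[m_j]|+\varepsilon_j$, where
\[
 \varepsilon_j:=\frac1\eta\max_{m_j\le k<m_{j+1}}
 |\vc a[k]-\vaopt|\sqrt{1+\log(3C_1\tau_k)}.
\]
Condition \eqref{eq:rate} implies $\varepsilon_j\to0$. Since
$|\vc c[m_{j+1}]|\le\e^{-\eta/2}|\vc c[m_j]|+\varepsilon_j$, we obtain
$\vc c[m_j]\to\vc0$. Inside each block,
$|\vc c[n]|\le|\vc c[m_j]|+\varepsilon_j$, and so $\vc c[n]\to\vc0$.

In cases (1) and (2), $\vc a[n]$ converges and $\tau_n$ is bounded. In case
(3), \eqref{eq:rate} follows from $\tau_n=O(n)$. \hfill$\square$

\medskip
Case (1), which is elementary by itself, is the theorem of~\cite{NHY13}
without its slow-variation hypothesis. Case (3) admits infinite energy with
no condition on $\lambda_n$. If $x$ is bounded, the conclusion carries over
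to the sound in the duct. The signal $y_\dd$ then differs from the output of
the fixed filter $\vaopt$ by a sequence tending to zero. Since $F$ is
stable, the difference between the two error signals also tends to zero as
$t\to\infty$.

\section{Approximation Method}
\label{sec:approx}
We turn to the case where only samples of $e$ are available. If $\zeta[k]$
is the state of $F$ at time $kh$ under the input $\hold x_\dd$, the lifted
signal is
\begin{equation}
 u(kh+\theta)=C\e^{A\theta}\zeta[k]
 +\bigl(CA^{-1}(\e^{A\theta}-I)B+D\bigr)x_\dd[k],\quad 0\le\theta<h.
 \label{eq:lift}
\end{equation}
The same formula gives $w$ from $y_\dd$. Thus $\vc u(t)$, $w(t)$ and
$\Phi[n]$ are computable exactly, and only $\vb[n]$ has to be approximated.
Let $V$ be the finite-dimensional space of functions on $[0,h)$ spanned by
$1$ and the entries of $\e^{A\theta}$. By \eqref{eq:lift}, every entry of
$\vc u(kh+\cdot)$ belongs to $V$.

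\subsection{Random Sampling}
Choose independent instants $t_n$, with $t_n$ uniformly distributed on
period $n$. Starting from $\hat\vb[0]=\vc0$ and $\hat\va[0]=\va[0]$, we set
\begin{equation}
 \begin{split}
 \hat\vb[n+1]&=\hat\vb[n]+h\bigl(e(t_n)+w(t_n)\bigr)\vc u(t_n),\\
 \hat\va[n+1]&=\hat\va[n]+\mu_n\bigl(\hat\vb[n]-\Phi[n]\hat\va[n]\bigr).
 \end{split}
 \label{eq:random}
\end{equation}
The noise and the step sizes are fixed, and all probabilities refer to the
instants $t_n$. To control the quadrature error we need a maximal
inequality. It is related to the consistency theorems
of~\cite{AndTay76,LRW79}, but has the exponent $3/4$ required by
\eqref{eq:gain2} in place of $1$.

\begin{lemma}
\label{lem:max}
Let $\vc\xi_0,\vc\xi_1,\ldots$ be independent random vectors with mean zero
and $\vc\xi_k\vc\xi_k^\top\le\sigma^2R[k]$ almost surely. There is an
absolute constant $C_0$ such that, for $m\ge n_0$,
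\[
 Z_m:=\sup_{n\ge m}\Bigl|\Phi[n]^{-3/4}\sum_{k<n}\vc\xi_k\Bigr|
 \quad\text{satisfies}\quad
 \E Z_m^2\le C_0N\sigma^2\lambda_m^{-1/2}.
\]
\end{lemma}
\noindent{\bf Proof:} See Appendix~\ref{app:max}. \hfill$\square$

\begin{theorem}[One error sample per period]
\label{thm:random}
Under Assumption~\ref{ass:main}, let $x$ be bounded. There is a constant
$C_2$, which depends on the noise only through $x_\dd$ and a bound on
$\|d\|_\infty$, such that
\begin{equation}
 \E\sup_{k\ge n}|\hat\va[k]-\va[k]|^2
 \le\frac{C_2}{\lambda_{\lfloor n/2\rfloor}},\qquad n\ge2n_0.
 \label{eq:mse}
\end{equation}
If $\lambda_n\to\infty$, then $\hat\va[n]-\va[n]\to\vc0$ almost surely. If
the hypotheses of Theorem~\ref{thm:main} hold as well, then
$\hat\va[n]\to\vaopt$ almost surely.
\end{theorem}
\noindent{\bf Proof:}
The signal $e+w=d$ does not depend on the filter. Hence the vectors
\[
 \vc\xi_k:=h\,d(t_k)\vc u(t_k)-\int_{kh}^{(k+1)h}d(t)\vc u(t)\dd t
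\]
are independent with mean zero. As $V$ is finite-dimensional, there is $C_V$
with $\|f\|_\infty^2\le C_V\int_0^hf^2\dd\theta$ for $f\in V$. Taking
$f=\vc v^\top\vc u(kh+\cdot)$, we get
\[
 (\vc v^\top\vc\xi_k)^2\le\sigma^2\vc v^\top R[k]\vc v,\qquad
 \sigma^2:=4h^2C_V\|d\|_\infty^2,
\]
for every $\vc v$. Thus Lemma~\ref{lem:max} applies.

The difference $\vc c:=\hat\va-\va$ solves \eqref{eq:forced} with
$\vc q[n]=\sum_{k<n}\vc\xi_k$. Start the blocks at any $m\ge n_0$. By
\eqref{eq:block}, the last term of \eqref{eq:gain2} is at most
$3\eta^{-3/4}\lambda_m^{-1/4}Z_m$ on every block and on every initial part
of a block. Summing a geometric series with ratio $\e^{-\eta/2}$ gives
\begin{equation}
 |\vc c[k]|\le r(m,k)|\vc c[m]|+C_\eta\lambda_m^{-1/4}Z_m,\qquad k>m,
 \label{eq:path}
\end{equation}
where $C_\eta$ depends only on $\eta$. The last term has second moment at
most $C_\eta^2C_0N\sigma^2/\lambda_m$.

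Since $\vc c[n_0]$ is bounded, the choice $m=n_0$ shows that
$\sup_k\E|\vc c[k]|^2<\infty$. Next take $m=\lfloor n/2\rfloor$. By
\eqref{eq:mu},
$\sum_{l=m}^{n-1}\mu_l\ge\delta:=1/(2\mu_0^{-1}+2\Gamma)$. Therefore
\[
 r(m,k)^2\le\e^{-\eta\delta\lambda_m}\le(\eta\delta\lambda_m)^{-1},
 \qquad k\ge n,
\]
and \eqref{eq:mse} follows from \eqref{eq:path}. The supremum in
\eqref{eq:mse} is nonincreasing in $n$, so it tends to zero almost surely
when $\lambda_n\to\infty$. The last assertion follows from
Theorem~\ref{thm:main}. \hfill$\square$

\medskip
The same proof applies to a regression
$y_k=\vc\varphi_k^\top\vc\theta+\epsilon_k$ with bounded deterministic
regressors and independent, centered, uniformly bounded errors. Put
$R[k]=\vc\varphi_k\vc\varphi_k^\top$, $\vb[n]=\sum_{k<n}y_k\vc\varphi_k$,
$\vc\xi_k=\epsilon_k\vc\varphi_k$ and $\vc c=\va-\vc\theta$. Then
\eqref{eq:alg} with \eqref{eq:step} converges almost surely to $\vc\theta$
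as soon as $\lambda_n\to\infty$. In this setting, one gradient step per
observation needs no more excitation than exact least squares.

\subsection{Limits of Sampling}
An \emph{$L$-sample scheme} is any causal rule which reads $x_\dd$, reads
$e$ at no more than $L$ instants per period, and returns a vector
$\tilde\va[n]$ at time $nh$. The instants and the signal $y_\dd$ may depend
on past readings and on internal random numbers, and the rule may know $P$.
Both \eqref{eq:random} and the fast-sampling method of~\cite{NHY13} are of
this type. We impose the condition
\begin{equation}
 P(0)\ne0,\qquad P(-s_0)\ne0\quad\text{for every eigenvalue $s_0$ of $A$},
 \label{eq:P}
\end{equation}
which holds, for instance, if $P$ has no zero in the closed right half
plane. Divide each period into $2L$ open intervals of equal length, called
\emph{cells}.

\begin{lemma}
\label{lem:bump}
Under \eqref{eq:P}, there is $C_3>0$ with the following property. For every
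cell of every period $k$, and every $\vc v\in\Real^N$, there is a smooth
signal $g$ such that $g$ and $Pg$ are supported in the cell and
\[
 \int(Pg)(t)\vc u(t)\dd t=R[k]\vc v,\qquad
 \|g\|_\infty\le C_3\sqrt{\vc v^\top R[k]\vc v}.
\]
\end{lemma}
\noindent{\bf Proof:} See Appendix~\ref{app:bump}. \hfill$\square$

\medskip
We call $g$ the \emph{bump} for $\vc v$. Fix a bounded noise $x$ and
$\epsilon>0$. Let $\mathcal N$ be the set of noises $x'$ with
$x'_\dd=x_\dd$ and $\|x'-x\|_\infty\le\epsilon$. They all have the same
$\Phi[n]$. We write $\va'[n]$ for the solution of \eqref{eq:alg} under $x'$,
with the step sizes and the initial vector unchanged.

\begin{theorem}[Limits of sampling]
\label{thm:limit}
Under Assumption~\ref{ass:main} and \eqref{eq:P}, every $L$-sample scheme
has the following properties.
\begin{enumerate}
\item For all sufficiently large $n$,
\[
 \sup_{x'\in\mathcal N}\E|\tilde\va[n]-\va'[n]|^2
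 \ge\frac{L\epsilon^2}{4C_3^2\lambda_n}.
\]
\item Suppose that $x$ has a Wiener solution, and that the scheme is
deterministic or $\sup_n\lambda_n<\infty$. Then some noise in $\mathcal N$
has a Wiener solution to which, with positive probability, $\tilde\va[n]$
does not converge.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof:}
(1) Fix $n$. Solving \eqref{eq:alg} gives
\[
 \va[n]=\Pi\va[0]+\sum_{k<n}H_k(\vb[k+1]-\vb[k]),
\]
where $\Pi$ and $H_k$ depend only on the step sizes and the correlation
matrices. The matrix $\Pi$ is the product of the factors $I-\mu_k\Phi[k]$,
each of norm at most one. Lemma~\ref{lem:gain} with $\vc q=\vc0$ shows that
$\|\Pi\|\le1/2$ for large $n$. If $\vb[k]=\Phi[k]\vc v$ for all $k$, then
$\vc v$ is a constant solution of \eqref{eq:alg}. Hence
$\sum_{k<n}H_kR[k]=I-\Pi$.

Let $\vc p$ be a unit eigenvector of $\Phi[n]$ for $\lambda_n$, and put
$\vc v_k:=H_k^\top\vc p$ and $\rho_k:=(\vc v_k^\top R[k]\vc v_k)^{1/2}$. By
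the Cauchy--Schwarz inequality,
\begin{equation}
 \frac12\le\vc p^\top(I-\Pi)\vc p=\sum_{k<n}\vc v_k^\top R[k]\vc p
 \le\Bigl(\lambda_n\sum_{k<n}\rho_k^2\Bigr)^{1/2}.
 \label{eq:cs}
\end{equation}
In every cell of each period $k<n$ with $\rho_k>0$, add to $x$ the bump for
$\epsilon\vc v_k/(C_3\rho_k)$, multiplied by an independent uniform random
sign. The resulting noise $x'$ lies in $\mathcal N$, and each of these bumps
contributes $\pm\epsilon\rho_k/C_3$ to $\vc p^\top\va'[n]$.

Condition on the internal random numbers of the scheme and on the signs in
the cells it has read. This determines $\tilde\va[n]$. The remaining signs
are still independent and uniform, and at least $L$ cells per period are
unread. The conditional variance of $\vc p^\top\va'[n]$ is therefore at
least $L\epsilon^2C_3^{-2}\sum_{k<n}\rho_k^2$. By \eqref{eq:cs}, the claimed
bound holds on average over the signs, and hence for one choice of them.

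(2) Let the scheme be deterministic, and run it on $x$. In each period
choose an unread cell, and add there the bump for a fixed $\vc v\ne\vc0$.
The matrices $R[k]$ are bounded, so the new noise $x'$ lies in $\mathcal N$
if $\vc v$ is small. By induction on the readings, the runs on $x$ and $x'$
coincide. However, $\vb[n]$ has changed by $\Phi[n]\vc v$, and so $x'$ has
the Wiener solution $\vaopt+\vc v$. The scheme fails on $x$ or on $x'$.

Now let $\sup_n\lambda_n<\infty$. Then $\Phi[n]^{-1}$ decreases to a matrix
$Q\ne0$. Since $Q\Phi[n_0]\ne0$, there are $k<n_0$ and an arbitrarily small
$\vc v$ with $QR[k]\vc v\ne\vc0$. In the run on $x$, some cell of period $k$
is unread with probability at least $1/2$. Adding the bump for $\vc v$ in
this cell gives $x'\in\mathcal N$ with Wiener solution
$\vaopt+QR[k]\vc v$. With the same internal random numbers, the two runs
coincide with probability at least $1/2$. They cannot both converge almost
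surely to their respective Wiener solutions. \hfill$\square$

\medskip
Thus, under \eqref{eq:P}, the order in \eqref{eq:mse} is optimal whenever
$\lambda_n=O(\lambda_{\lfloor n/2\rfloor})$. Part (2) applies in particular
when $u\in L^2$, so the exact integrals in the theorem of~\cite{NHY13}
cannot be replaced by sampling at any fixed rate.

\section{Example}
\label{sec:example}
We show that the rate in Theorem~\ref{thm:main} cannot be weakened.
Throughout this section,
\begin{equation}
 h=1,\qquad N=3,\qquad F=P=1,\qquad \mu_n=\frac1{3(n+1)}.
 \label{eq:example}
\end{equation}
Given numbers $x_k,d_k\in[-1,1]$, let $x(t)=x_k$ on $[k,k+\frac12)$ and
$x(t)=2d_k-x_k$ on $[k+\frac12,k+1)$. Then $\|x\|_\infty\le3$ and, with
$x_{-1}=x_{-2}=0$,
\[
 R[k]=\vc X_k\vc X_k^\top,\quad \vb[k+1]-\vb[k]=d_k\vc X_k,\quad
 \vc X_k:=[x_k,x_{k-1},x_{k-2}]^\top.
\]
Since $\|\Phi[n]\|\le3n$, \eqref{eq:step} holds with $\eta=1$ and
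$\Gamma=3$. We say that the system is in the \emph{state} $(\Psi,\vc a)$ at
time $n$ if $\Phi[n]=\Psi$, $\vb[n]=\Psi\vc a$ and $x_{n-1}=x_{n-2}=0$. A
\emph{pause}, in which $x_k=d_k=0$, preserves the state. The next lemma
changes it by a piece of noise which we call a \emph{ramp}. All constants
implied by $O(\cdot)$ in the construction are absolute.

\begin{lemma}
\label{lem:ramp}
Let $\Psi_\pm$ be symmetric Toeplitz matrices with $\Psi_-\ge0$,
$\Psi_+-\Psi_-\ge I$ and $\|\Psi_+\|\le S$ for an integer $S$. Let
$|\vc a_\pm|\le1$. Then the state can be moved from $(\Psi_-,\vc a_-)$ to
$(\Psi_+,\vc a_+)$ in $O(S^3)$ periods. During these periods, $\vb[n]=\vc0$
if $\vc a_-=\vc a_+=\vc0$, and
\[
 |\vc a[n]|\le\max\{|\vc a_-|,|\vc a_+|\}+2/\lambda_{\min}(\Psi_-)
 \quad\text{if }\Psi_->0.
\]
\end{lemma}
\noindent{\bf Proof:} See Appendix~\ref{app:ramp}. \hfill$\square$

\begin{theorem}[Sharpness of the rate]
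\label{thm:sharp}
For the system \eqref{eq:example}, there is a bounded noise with
$\lambda_n\to\infty$, $\vaopt=\vc0$ and $|\vc a[n]|=O(1/\sqrt{\log n})$,
such that no solution of \eqref{eq:alg} converges to $\vaopt$. In
particular, boundedness of the sequence in \eqref{eq:rate} is not
sufficient.
\end{theorem}
\noindent{\bf Proof:}
The idea is to let the dominant directions of $\Phi[n]$ swing in step with a
small oscillation of $\vc a[n]$. Every swing then pushes $\va[n]$ the same
way along a weakly damped direction.

\emph{Construction.}
Let $M$ run through the sufficiently large powers of $3$, and put
$\omega:=M^{-1/2}$ and $S:=2\cdot8^{2M+1}$. For $\sigma=\pm1$, let
$T_\sigma$ be the symmetric Toeplitz matrix with first row
$[1,\ \sigma\omega/\sqrt2,\ 2\omega^2-1]$. In the orthonormal basis
\[
 \vc f_1=[0,1,0]^\top,\quad \vc f_2=[1,0,1]^\top/\sqrt2,\quad
 \vc f_3=[1,0,-1]^\top/\sqrt2,
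\]
it takes the form
\[
 \begin{bmatrix}1&\sigma\omega&0\\ \sigma\omega&2\omega^2&0\\
 0&0&2-2\omega^2\end{bmatrix}.
\]
The upper $2\times2$ blocks of $T_\sigma$ and $8T_\sigma-T_{-\sigma}$ have
determinants $\omega^2$ and $17\omega^2$, and positive traces at most $2$
and $8$. Hence
\begin{equation}
 \tfrac12\omega^2I\le T_\sigma\le2I,\qquad
 8T_\sigma-T_{-\sigma}\ge2\omega^2I.
 \label{eq:T}
\end{equation}
For $0\le j\le M+1$, put $\sigma_j:=(-1)^j$ and
$\Psi_j:=8^{M+j}T_{\sigma_j}$. Let $\vc a_0=\vc a_{M+1}=\vc0$, and
$\vc a_j:=\sigma_j\omega\vc f_1$ for $1\le j\le M$.

\emph{Epoch} $M$ begins at time $S^5$ and moves the state by ramps to
$(\Psi_j,\vc a_j)$ for $j=0,\ldots,M+1$ in turn. After ramp $j$, where
$1\le j\le M$, we insert the longest pause over which the numbers
$\gamma_n:=8^{M+j}\mu_n$ have sum at most one. Note that
$\gamma_n\le S^{-4}$. Outside the epochs the noise is zero.

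Lemma~\ref{lem:ramp} applies to every ramp. Indeed, \eqref{eq:T} gives
$\|\Psi_j\|\le S$ and $\Psi_j-\Psi_{j-1}\ge I$. It also gives
$\Psi_0\ge8^M(2M)^{-1}I$, while the matrix left by the preceding epoch has
norm at most $2\cdot8^{2M/3+1}$.

The ramps of one epoch take $O(MS^3)$ periods, so the sum of $\mu_n$ over
the epoch is at most $8^{-M}+O(MS^{-2})$. Since the sum of $\mu_n$ over
$S^5\le n<2S^5$ is at least $1/6$, the epoch ends before time $2S^5$. Thus
the epochs are disjoint, and $\log n=O(M)$ in epoch $M$.
Lemma~\ref{lem:ramp} gives $|\vc a[n]|\le\omega+4M8^{-M}\le2\omega$ in this
epoch, and $\vc a[n]=\vc0$ between epochs. Hence
$|\vc a[n]|=O(1/\sqrt{\log n})$. The bound on $\Psi_0$ gives
$\lambda_n\to\infty$.

\emph{A comparison equation.}
Define $\vc y$ on $[0,M]$ by $\vc y(0)=\vc0$ and
\begin{equation}
 \dot{\vc y}=-T_{\sigma_j}(\vc y-\vc a_j),\qquad j-1<t<j,\quad 1\le j\le M.
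 \label{eq:ode}
\end{equation}
Write $y_i:=\vc f_i^\top\vc y$, and put $z_j:=\sigma_jy_1/\omega$ on
$[j-1,j]$. Then
\[
 \dot z_j=-z_j+1-y_2,\qquad \dot y_2=\omega^2(\dot z_j-y_2).
\]
We claim that $\max|y_2|>0.1$. Suppose otherwise. If
$z_j(j-1)\in[-1.1,0]$, the first equation gives
\[
 0<\e^{-1}z_j(j-1)+0.9(1-\e^{-1})\le z_j(j)\le1.1.
\]
Therefore $z_j(j)-z_j(j-1)\ge0.56$, and
$z_{j+1}(j)=-z_j(j)\in[-1.1,0]$. As $z_1(0)=0$, these bounds hold for every
$j$. By the second equation, $y_2$ gains at least $0.46\,\omega^2$ on each
unit interval. Thus $y_2(M)\ge0.46$, a contradiction.

\emph{Failure of convergence.}
Assume that $\va[n]\to\vc0$. For large $M$ we have $|\va[n]|\le1$ throughout
epoch $M$. Each step in pause $j$ is an Euler step of length $\gamma_n$ for
\eqref{eq:ode}, and differs from the exact flow started at $\va[n]$ by
$O(\gamma_n^2)$. These errors sum to $O(MS^{-4})$. The total length of each
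pause, measured by $\sum\gamma_n$, falls short of one by at most $S^{-4}$,
which adds another $O(MS^{-4})$. Each of the $O(MS^3)$ ramp steps moves
$\va[n]$ by at most $2S^{-4}$.

The flow of \eqref{eq:ode} is nonexpansive because $T_\sigma\ge0$, so the
total error is at most the sum of these terms and the initial error.
Consequently, every $\vc y(t)$ lies within $|\va[S^5]|+O(M/S)$ of some
$\va[n]$ in the epoch. This forces $\max|\vc y|\to0$ as $M\to\infty$, which
contradicts the claim.

The last assertion of the theorem follows from $\tau_n=O(n)$.
\hfill$\square$

\section{Conclusion}
\label{sec:conc}
We have shown that monotonicity of the correlation matrix can replace both
slow variation and persistent excitation in the analysis of the sampled-data
filtered-$x$ algorithm. With the step sizes \eqref{eq:step}, it suffices
that the finite-horizon Wiener solutions converge at the rate
$o(1/\sqrt{\log n})$, and this rate is sharp over the class of systems
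considered. For bounded noise with $\lambda_n\to\infty$, one random error
sample per period preserves the limit. All of our results assume an exact
model of the secondary path, and the effect of modeling errors remains to be
studied.

\appendix
\section{Proof of Lemma \ref{lem:gain}}
\label{app:gain}
Fix a unit vector $\vc p_n$, and define
$\vc p_k:=(I-\mu_k\Phi[k])\vc p_{k+1}$ for $k=n-1,\ldots,m$. From
\eqref{eq:forced},
\begin{equation}
 \vc p_n^\top\vc c[n]=\vc p_m^\top\vc c[m]
 +\sum_{k=m}^{n-1}\mu_k\vc p_{k+1}^\top\vc q[k].
 \label{eq:dual}
\end{equation}
Put
\[
 U_k:=\vc p_{k+1}^\top\Phi[k]\vc p_{k+1},\qquad
 G_k:=|\Phi[k]\vc p_{k+1}|^2,\qquad s_k:=\sum_{l=k}^{n-1}\mu_l,
\]
and $U_{m-1}:=0$. By \eqref{eq:step},
$(I-\mu_k\Phi[k])^2\le I-\eta\mu_k\Phi[k]$. Both sides commute with
$\Phi[k]$, and $\Phi[k-1]\le\Phi[k]$. Hence
\[
 |\vc p_k|^2\le|\vc p_{k+1}|^2-\eta\mu_kU_k,\qquad
 U_{k-1}\le\vc p_k^\top\Phi[k]\vc p_k\le U_k-\eta\mu_kG_k.
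\]
Since $U_k\ge\lambda_k|\vc p_{k+1}|^2$, the first inequality gives
$|\vc p_m|\le r(m,n)$. It also gives $\eta\sum_k\mu_kU_k\le1$. The second
shows that $U_k$ is nondecreasing and $U_k\ge\eta\sum_{l=m}^k\mu_lG_l$.
Substituting each of these two facts into $\eta\sum_k\mu_kU_k\le1$, we obtain
\begin{equation}
 U_k\le\frac1{\eta s_k},\qquad
 \sum_{k=m}^{n-1}\mu_ks_kG_k\le\frac1{\eta^2}.
 \label{eq:energy}
\end{equation}
Comparison with integrals gives
\[
 \sum_{k=m}^{n-1}\frac{\mu_k}{s_k}\le1+\log\frac s{\mu_{n-1}},\qquad
 \sum_{k=m}^{n-1}\mu_ks_k^{-2/3}\le3s^{1/3}.
\]
By \eqref{eq:energy} and the Cauchy--Schwarz inequality,
\[
 \sum_k\mu_k|\Phi[k]\vc p_{k+1}|
 \le\Bigl(\sum_k\mu_ks_kG_k\Bigr)^{1/2}
    \Bigl(\sum_k\frac{\mu_k}{s_k}\Bigr)^{1/2}
 \le\frac1\eta\sqrt{1+\log\frac s{\mu_{n-1}}}.
\]
Next, $|\Phi[k]^{3/4}\vc p_{k+1}|^2\le(U_kG_k)^{1/2}$. By \eqref{eq:energy}
and H\"older's inequality,
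\[
 \begin{split}
 \sum_k\mu_k|\Phi[k]^{3/4}\vc p_{k+1}|
 &\le\eta^{-1/4}\sum_k\mu_k(s_kG_k)^{1/4}s_k^{-1/2}\\
 &\le\eta^{-1/4}\Bigl(\sum_k\mu_ks_kG_k\Bigr)^{1/4}
   \Bigl(\sum_k\mu_ks_k^{-2/3}\Bigr)^{3/4}
 \le\Bigl(\frac3\eta\Bigr)^{3/4}s^{1/4}.
 \end{split}
\]
Finally, in \eqref{eq:dual} use
$|\vc p_{k+1}^\top\vc q[k]|\le
|\Phi[k]^\theta\vc p_{k+1}|\,|\Phi[k]^{-\theta}\vc q[k]|$
with $\theta=1$ or $\theta=3/4$, and take the supremum over $\vc p_n$. This
proves \eqref{eq:gain1} and \eqref{eq:gain2}.

\section{Proof of Lemma \ref{lem:max}}
\label{app:max}
Fix $t>0$ and $n'\ge m$, and write $\Lambda_n:=\Phi[n]+tI$. The function
\[
 \varphi\bigl(\vc v,(\vc v_k)_{k<n'}\bigr):=
 \max_{m\le n\le n'}
 \Bigl|\Lambda_n^{-1}\Bigl(\vc v+\sum_{k<n}\vc v_k\Bigr)\Bigr|^2
\]
is convex. We first pass to Gaussian vectors by the standard symmetrization
argument~\cite{LedTal}. Let $\vc\xi_k'$ be independent copies of $\vc\xi_k$,
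put $\tilde{\vc\xi}_k:=\vc\xi_k-\vc\xi_k'$, and let $g_k$ be further
independent standard normal variables. The vectors $\tilde{\vc\xi}_k$ are
symmetric, and $\E|g_k|=\sqrt{2/\pi}$. Jensen's inequality, applied first to
the $\vc\xi_k'$ and then to the $|g_k|$, gives
\[
 \E\varphi\bigl(\vc0,(\vc\xi_k)\bigr)
 \le\E\varphi\bigl(\vc0,(\operatorname{sgn}(g_k)\tilde{\vc\xi}_k)\bigr)
 \le\E\varphi\bigl(\vc0,(\sqrt{\pi/2}\,g_k\tilde{\vc\xi}_k)\bigr).
\]
Given the $\tilde{\vc\xi}_k$, the vectors $\sqrt{\pi/2}\,g_k\tilde{\vc\xi}_k$
are independent centered Gaussian vectors with covariances at most
$2\pi\sigma^2R[k]$. Add conditionally independent centered Gaussian vectors
to raise these covariances to $2\pi\sigma^2R[k]$, and to give the first
argument the covariance $2\pi\sigma^2tI$. By Jensen's inequality, the
expectation does not decrease. Thus
\[
 \E\varphi\bigl(\vc0,(\vc\xi_k)\bigr)
 \le2\pi\sigma^2\,\E\max_{m\le n\le n'}|\vc Y_n|^2,\qquad
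 \vc Y_n:=\Lambda_n^{-1}\vc W_n,
\]
where $\vc W_n$ is a centered Gaussian sequence with independent increments
and covariance $\Lambda_n$.

For $k\le n$ we have $\E\vc Y_k\vc Y_n^\top=\Lambda_n^{-1}$. Hence
$\vc Y_k-\vc Y_{k+1}$ is uncorrelated with, and so independent of,
$(\vc Y_n)_{n>k}$. It follows that $\vc Y_{n'},\ldots,\vc Y_m$ is a
martingale, and Doob's inequality gives
$\E\max_n|\vc Y_n|^2\le4\tr\Lambda_m^{-1}$. Letting $n'\to\infty$, we get
\[
 \E\sup_{n\ge m}\Bigl|(\Phi[n]+tI)^{-1}\sum_{k<n}\vc\xi_k\Bigr|^2
 \le\frac{8\pi N\sigma^2}{\lambda_m+t}.
\]
Every positive definite matrix $\Phi$ satisfies
\[
 \Phi^{-3/4}=\frac1{\sqrt2\,\pi}\int_0^\infty t^{-3/4}(\Phi+tI)^{-1}\dd t.
\]
Minkowski's inequality now yields
\[
 (\E Z_m^2)^{1/2}\le2\sigma\sqrt{N/\pi}
 \int_0^\infty t^{-3/4}(\lambda_m+t)^{-1/2}\dd t.
\]
The integral converges and equals an absolute constant times
$\lambda_m^{-1/4}$.

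\section{Proof of Lemma \ref{lem:bump}}
\label{app:bump}
Write $P=P_1/P_2$ with coprime real polynomials, and let $\partial$ denote
differentiation. The operator $\partial$ maps $V$ into itself, and its
eigenvalues on $V$ are among $0$ and the eigenvalues of $A$. By
\eqref{eq:P}, $P_1(-\partial)$ is invertible on $V$.

Let $\mathcal I$ be a cell of period $0$. Each
$\psi\in C_c^\infty(\mathcal I)$ defines a linear functional on $V$ by
\[
 \ell_\psi(\phi):=\int\bigl(P_1(\partial)\psi\bigr)\phi\,\dd\theta
 =\int\psi\,P_1(-\partial)\phi\,\dd\theta.
\]
If all these functionals vanish at $\phi$, then $P_1(-\partial)\phi$ is zero
on $\mathcal I$, and hence everywhere by analyticity. Thus $\phi=0$, and the
map $\psi\mapsto\ell_\psi$ is onto the dual of $V$. We can therefore choose
$\psi_f$, linear in $f\in V$, such that
$\ell_{\psi_f}(\phi)=\int_0^hf\phi\,\dd\theta$ for all $\phi\in V$. Since
$V$ is finite-dimensional and period $0$ has only $2L$ cells, one constant
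$C_3$ gives $\|P_2(\partial)\psi_f\|_\infty\le C_3\|f\|_{L^2[0,h)}$ for all
of them.

For the cell $kh+\mathcal I$, take $f:=\vc v^\top\vc u(kh+\cdot)$ and
$g:=(P_2(\partial)\psi_f)(\cdot-kh)$. The Laplace transform shows that
$Pg=(P_1(\partial)\psi_f)(\cdot-kh)$, so both signals are supported in the
cell. Letting $\phi$ run through the entries of $\vc u(kh+\cdot)$ gives
$\int(Pg)\vc u\,\dd t=R[k]\vc v$. The bound on $g$ follows from
$\|f\|_{L^2[0,h)}^2=\vc v^\top R[k]\vc v$.

\section{Proof of Lemma \ref{lem:ramp}}
\label{app:ramp}
Put $K:=9S^2$ and $T:=(\Psi_+-\Psi_-)/K$. Then
$K^{-1}I\le T\le SK^{-1}I\le I$. Let $[r_0,r_1,r_2]$ be the first row of
$T$.

We first find a finite sequence with correlation matrix $T$. Let
$\ell:=3S+2$. The symmetric Toeplitz matrix with first row
$[\ell r_k/(\ell-k)]_{k=0,1,2}$ differs from $T$ in norm by at most
$3\|T\|/(\ell-2)\le1/K$, as is seen from the absolute row sums. It is
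therefore positive semidefinite. By Carath\'eodory's theorem on
trigonometric moments~\cite{GreSze}, the first row of a real positive
semidefinite Toeplitz matrix of order three is a nonnegative combination of
three rows of the form $[1,\cos\Omega,\cos2\Omega]$. Hence
\[
 r_k=(\ell-k)\sum_{i=1}^3w_i\cos k\Omega_i,\quad k=0,1,2,
\]
with $w_i\ge0$ and $\sum_iw_i=r_0/\ell\le1$. Concatenate the six sequences
\[
 (\sqrt{w_i}\cos l\Omega_i)_{0\le l<\ell},\qquad
 (\sqrt{w_i}\sin l\Omega_i)_{0\le l<\ell},\qquad i=1,2,3,
\]
each followed by two zeros, and call the result a \emph{pulse}. It has
length $O(S)$, entries in $[-1,1]$, and autocorrelation $r_k$ at lags
$k=0,1,2$. If it is preceded by two zeros, then
$\sum\vc X_k\vc X_k^\top=T$ over the pulse.

For $0\le\theta\le1$, let $\Psi(\theta)$ and $\vc a(\theta)$ interpolate
linearly between the two given states. The derivative of
$\Psi(\theta)\vc a(\theta)$ has norm at most $3S$. Its increment $\vc b_i$
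over $[i/K,(i+1)/K]$ therefore satisfies
\[
 \vc b_i^\top T^{-1}\vc b_i\le K(3S/K)^2=1.
\]
The ramp consists of $K$ pulses, numbered $i=0,\ldots,K-1$, with
$d_k:=\vc X_k^\top T^{-1}\vc b_i$ in pulse $i$. Over this pulse,
$\sum d_k^2\le1$ and $\sum d_k\vc X_k=\vc b_i$. Thus $|d_k|\le1$, and pulse
$i$ moves the state $(\Psi(\theta),\vc a(\theta))$ from $\theta=i/K$ to
$\theta=(i+1)/K$. The total length is $O(S^3)$. If
$\vc a_-=\vc a_+=\vc0$, all $d_k$ vanish and $\vb[n]=\vc0$.

At a time $n$ inside pulse $i$, put $\theta=i/K$. Then
$\Phi[n]=\Psi(\theta)+\tilde T$ and
$\vb[n]=\Psi(\theta)\vc a(\theta)+\tilde{\vc b}$, where $0\le\tilde T\le I$,
and $|\tilde{\vc b}|\le1$ by the Cauchy--Schwarz inequality. If $\Psi_->0$,
we conclude that
\[
 |\vc a[n]-\vc a(\theta)|
 =\bigl|\Phi[n]^{-1}\bigl(\tilde{\vc b}-\tilde T\vc a(\theta)\bigr)\bigr|
 \le2/\lambda_{\min}(\Psi_-).
\]

\end{document}
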